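# Forward-Looking Experimentation with Learning Spillovers: The Computational Complexity of Searching a Brownian Path

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition:** A risk-neutral firm tests products on the unit interval, one at a time, and mass-produces the best product whose performance it has observed. Performance is a Brownian path plus a known mean. Yang, Guda, and Li (2026) solve the myopic version of this problem and set the forward-looking version aside as intractable. We ask whether it is intractable, and why.

**Methodology:** We perturb Weitzman's search problem around instances in which all reservation values are tied, and we identify the combinatorial problem that breaks the ties.

**Results:** (i) With a zero mean, a cost per test, and an arbitrary history of past tests, no segment index rule is optimal. Computing the optimal value to exponentially small error is then NP-hard. (ii) With a piecewise-linear mean and an arbitrary history, computing the optimal value to inverse-polynomial additive error is PSPACE-complete. This holds both with a fixed number of free tests and with a cost per test. (iii) If the history has polylogarithmic length, a policy with inverse-polynomial additive loss can be computed in quasi-polynomial time, for every piecewise-linear mean.

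**Implications:** In the worst case, a one-dimensional Brownian landscape is as hard to search optimally as any problem solvable in polynomial space. At inverse-polynomial accuracy, this difficulty comes from coordinating many segments left by earlier tests.

**Keywords:** Learning Spillovers, Bayesian Optimization, Pandora's Box, Computational Complexity.

## 1 Introduction

When alternatives are independent, costly sequential search has a complete solution. Weitzman (1979) showed that each alternative can be given a reservation value, and that the firm should test in decreasing order of these values. In product development, however, similar designs perform similarly. Following Callander (2011), Yang, Guda, and Li (2026), henceforth YGL, represent these spillovers by a Brownian path.

This model appears well suited to a Weitzman-type solution. It has one dimension and exact observations, and the tested products cut the line into conditionally independent segments. YGL use this structure to solve the problem of a firm that looks one test ahead, and they compare their solution to an index rule. For a firm that plans all its remaining tests, their footnote 7 calls the problem NP-hard and cites general work on Bayesian optimization. We know of no published reduction that applies to a Brownian path. This paper provides such reductions and identifies a regime in which they cannot be expected to exist.

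### 1.1 Illustrative Example

Suppose earlier trials of a fabric have left three promising ranges of shades, and each further trial has a fixed cost. Two of the ranges look identical and are lopsided, with one boundary performing better than the other. The third is symmetric and slightly less attractive.

Any rule that scores the ranges separately gives the two identical ones the same score. Yet for suitable data, as long as the trials fail, the firm should try one lopsided range, then the symmetric range, and then the other lopsided range.

The reason is that a lopsided range lets the firm trade the size of an improvement against its probability. This choice is worth most when few alternatives remain. With many ranges, finding the right moment for the symmetric one amounts to dividing a list of integers into two halves of equal sum.

### 1.2 A Preview of Our Model

We use YGL's Wiener kernel, a known prior mean, and their extension to arbitrary status-quo products. The firm maximizes the expected performance of the best observed product. In the *horizon version* it has $T$ free tests, as in YGL. In the *cost version* it pays $c$ per test and decides when to stop, as in Weitzman.

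### 1.3 A Preview of Our Main Results

Theorem 1 concerns standard Brownian motion, where the input is only a table of past observations and a cost. In the cost version, computing the optimal value to exponentially small error is NP-hard. Corollary 1 rules out segment index rules without any complexity assumption.

Theorem 2 allows a piecewise-linear mean. Both versions are then PSPACE-complete, even at inverse-polynomial additive error. Corollary 2 shows that near-optimal policies need not have short descriptions, unless the polynomial hierarchy collapses.

Theorem 3 gives an additive approximation scheme whose running time is governed by the number of status-quo products. With one status-quo product, as in YGL's base model, it runs in quasi-polynomial time.

All our hardness results use long histories. We do not settle the complexity of the horizon version with a zero mean.

## 2 Literature Review

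### 2.1 Search and New Product Development

Erat and Kavadias (2008) and Huh, Kim, and Lin (2025) derive threshold policies for particular forms of spillover. Optimal policies are also known when correlated alternatives must be explored along a prescribed tree (Yang et al., 2025; Zhang, 2026). Our firm may test anywhere. Negative results for unrestricted testing use arbitrary joint distributions (Chawla et al., 2020).

Index rules can fail when an alternative may be examined in several ways (Whittle, 1980; Doval, 2018). The closest hardness result is that of Fu, Li, and Liu (2023), who show that Pandora's problem with optional inspection is NP-hard. Theorem 1 borrows their idea of encoding a partition in the position of one special box. Their boxes have freely chosen discrete distributions and individual costs, whereas ours must be Brownian bridges with a common cost. We also use the capped-value formula of Kleinberg, Waggoner, and Weyl (2016).

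### 2.2 Bayesian Optimization and Complexity

Forward-looking Bayesian optimization is usually approximated by rollout or tree search (Lam, Willcox, and Wolpert, 2016; Kharkovskii, Ling, and Low, 2020). Wycoff (2026) proves that maximizing expected improvement is hard in a high-dimensional model. In our setting the source of difficulty is planning.

The proof of Theorem 2 starts from stochastic satisfiability (Papadimitriou, 1985; Condon et al., 1997). Its first step adapts the reduction of Papadimitriou, Pollner, Saberi, and Wajc (2021) to online matching, in which unused literals serve rarely arriving clauses. The new step is to realize such a scheduling problem on a Brownian path, where the firm faces no order constraints.

For Brownian motion without drift, Calvin, Hefter, and Herzwurm (2017) obtain every polynomial rate of convergence. Grill, Valko, and Munos (2018) find an $\varepsilon$-maximizer with $O(\log^2(1/\varepsilon))$ expected tests. Theorem 3 uses a similar dyadic search, but it needs a bound that holds uniformly over all means, however steep.

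## 3 Model

The performance of product $x\in[0,1]$ is $f(x)=m(x)+B(x)$, where $B$ is a standard Brownian motion. The mean $m$ is known, continuous, and piecewise linear, with $m(0)=0$. The initial history $\mathcal H_1$ lists $k$ status-quo products and their performances, including $(0,0)$.

Given $\mathcal H_1$, we write $f=\mu+w$, where $\mu$ is the posterior mean. The residual $w$ consists of independent Brownian bridges between consecutive status-quo products, and a Brownian motion to the right of the last one. A *segment* is an interval between consecutive observed products.

In period $t$ the firm either stops or tests a product $x_t$ and observes $f(x_t)$. The *incumbent* $f_t^\star$ is the best performance known at the start of period $t$.

### 3.1 Firm's Problem

Fix a horizon $T\le\infty$ and a cost $c\ge0$. A policy makes a finite number $\tau\le T$ of tests. The firm solves
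$$V=\sup\ \mathbb E\big[f^\star_{\tau+1}-c\tau\ \big|\ \mathcal H_1\big].\tag{3.1}$$
The horizon version has $c=0$ and $T<\infty$. The cost version has $c>0$ and $T=\infty$.

If $m\equiv0$, no posterior mean exceeds the incumbent, so the firm would gain nothing by mass-producing an untested product. For general $m$, the restriction to observed products is part of the model.

All data are rational, and $n$ denotes their total bit length. The computational task is to output a number within $\varepsilon\le1/2$ of $V$. We speak of *polynomial accuracy* when $1/\varepsilon$ is given in unary, and of *exponential accuracy* when it is given in binary.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $H(x)=\phi(x)-x\bar\Phi(x)=\int_x^\infty\bar\Phi$. We use the elementary bounds $H(x)\ge\bar\Phi(x)^2$ for all $x$, and $H(x)\le\bar\Phi(x)$ for $x\ge1$. We write $\vee$ and $\wedge$ for maximum and minimum.

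## 4 Structural Results

### 4.1 A Benchmark with Tied Reservation Values

Let $X_j$, $j\in A$, be independent normal variables with a common reservation value $R$, meaning that $\mathbb E(X_j-R)^+=c$. Define
$$U_A(y)=\mathbb E\Big[y\vee\max_{j\in A}(X_j\wedge R)\Big].$$

**Lemma 1** (Weitzman, 1979; Kleinberg et al., 2016)**.** *We have $U_A(y)=y$ for $y\ge R$, and $U_A'(y)=\prod_{j\in A}\mathbb P(X_j\le y)$ for $y<R$. For each $j\in A$,*
$$\mathbb E\,U_{A\setminus j}(y\vee X_j)-c=U_A(y)-\big(c-\mathbb E(X_j-y)^+\big)^+ .\tag{4.1}$$

Thus $U_A$ is the value of the independent search problem, and every testing order attains it. Small perturbations can therefore decide the optimal order.

### 4.2 Moving a Test

Moving a test changes what the firm learns as well as what it earns. The next result controls both effects.

**Lemma 2.** *Let $\chi$ be a nondecreasing map on products that fixes the status-quo products and satisfies $|\chi(x)-x|\le h$. Consider any policy with at most $T$ tests. There is a policy that, on a coupled copy $\tilde w$ of $w$, tests $\chi(x_t)$ whenever the first policy tests $x_t$, stops at the same time, and satisfies*
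$$\mathbb E\max_t\big|w(x_t)-\tilde w(\chi(x_t))\big|\le4T^{3/2}\sqrt h .$$

### 4.3 The Number of Near-Optimal Products

**Lemma 3.** *Let $X\subset[0,1]$ be finite, and let $F=a+B$ on $X$ for an arbitrary function $a$. Fix $y\in\mathbb R$, $\eta>0$, and an integer $J\ge1$. The following event has probability at most $e^{-J}$: $\max_XF\le y$, and $F>y-\eta$ at more than $5J$ points that are pairwise at least $(J+1)\eta^2$ apart.*

Thus no choice of mean is likely to create many well-separated near-ties. A history can create them, and our hard instances do so.

## 5 Analysis: Mean-Equivalent Product Performance

**Theorem 1.** *In the cost version with $m\equiv0$ and an arbitrary history, computing $V$ to exponential accuracy is NP-hard.*

The proof uses segments that are each worth testing only once and have nearly equal reservation values. Within a segment, the best test location depends slightly on the value of the remaining segments. We tune the segments so that the resulting gains telescope. The only remaining dependence on the testing order is through the probability of reaching one distinguished segment.

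An *index rule* assigns to each segment a number that depends on its length, its two boundary performances, the incumbent, and $c$. We call the rule optimal if, whenever stopping is suboptimal, every segment of highest index contains an optimal next test.

**Corollary 1.** *In the cost version with $m\equiv0$, no index rule is optimal for all histories.*

## 6 Analysis: General Prior Mean

**Theorem 2.** *With a piecewise-linear mean and an arbitrary history, computing $V$ to polynomial accuracy is PSPACE-complete. This holds in the cost version and in the horizon version.*

In particular, no algorithm runs in time polynomial in $n$ and $1/\varepsilon$ unless $\mathrm P=\mathrm{PSPACE}$. The reduction has three steps.

### 6.1 A Scheduling Game

There are $N$ items, $N$ slots, and rewards $r_{jt}\in[0,\bar r]$. Some disjoint pairs of items are *linked*. In slot $t$ the player places an unused item $j_t$ and then observes an independent standard normal variable $\xi_t$.

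Let $S_t=\xi_s$ if $j_t$ is linked to the item placed in an earlier slot $s$, and let $S_t=0$ otherwise. The value of the game is
$$G=\sup\ \mathbb E\sum_{t=1}^N\Big(r_{j_tt}+\frac{N-t}{N}S_t\Big).$$

**Lemma 4.** *For every language in PSPACE there is a polynomial-time map from inputs to scheduling games, with numbers $G^*$ and $\eta>0$, such that $G\ge G^*+\eta/8$ on yes-inputs and $G\le G^*-\eta/8$ on no-inputs. The quantities $N$, $\bar r$, and $1/\eta$ are polynomially bounded. The numbers $G^*$ and $\eta$ are computable to polynomial accuracy in polynomial time.*

### 6.2 The Marginal Rate of Substitution as a Clock

The rewards in the game depend on the date, whereas a product's performance does not. To bridge this difference we use the tradeoff between mean and uncertainty that YGL emphasize. For a forward-looking firm, the rate of substitution between the two changes as alternatives are used up.

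Take a rational $c\le10^{-3}N^{-2}$. Define $R$ by $H(R)=c$, and put
$$z=R-c^3,\qquad q=\bar\Phi(R),\qquad p=\bar\Phi(z).$$
Let $U_i$ be the function in Lemma 1 for $i$ standard normal variables. Set
$$A_t(y)=\int_y^\infty U_{N-t}'(x)\phi(x)\,dx,\qquad C_t(y)=\int_y^\infty U_{N-t}'(x)\,x\phi(x)\,dx,\qquad\rho_t=\frac{C_t(z)}{A_t(z)}.$$
Here $A_t$ and $C_t$ are the marginal values of the mean and the standard deviation of the $t$-th test. Give item $j$ the $N$ *options*
$$(\alpha_{js},\beta_s)=\big(-L\rho_s^2+Np\,r_{js},\ 2L\rho_s\big),\qquad s=1,\dots,N,\qquad L=16\bar r c^{-12}.\tag{6.1}$$
This is a quadratic scoring rule. It makes option $s$ best at date $s$ when the incumbent is $z$.

In the *linearized problem*, the player places items as in the game and also selects an option $(\alpha,\beta)$ for each item placed. Let $y_t=z\vee\max_{s<t}\xi_s$, and let $\nu$ be the last $t\le N$ with $y_t\le R$. The value is
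$$\Gamma=\sup\ \mathbb E\sum_{t\le\nu}\ell_t,\qquad\ell_t=A_t(y_t)(\alpha+S_t)+C_t(y_t)\beta .$$
Allowing convex combinations of options does not change $\Gamma$.

**Lemma 5.** *(a) $\rho_t-\rho_{t+1}\ge c^6/4$ for $t<N$.*

*(b) $\Gamma=\Gamma_0+Npq\,\big(G+O(c^{1/4})\big)$. Here $\Gamma_0$ is computable to polynomial accuracy in time polynomial in $N,\bar r,1/c$, and the implied constant is polynomial in $N$ and $\bar r$.*

### 6.3 The Brownian Instance

We work on a long interval and rescale it at the end. Let $\delta>0$ be small, and let $D=\delta^{-8}$. At every status-quo product the observed performance equals $m$, so $\mu=m$.

- The first segment has length $\delta^4$. Along it, $m$ falls linearly from $z$ to $-D$.
- Each linked pair and each unlinked item receives its own segment of length $1/\delta$. Each item occupies one open half of its segment.
- In the half of item $j$, set $m=\delta\alpha_{js}$ at distance $1+\delta+2\delta\beta_s$ from the status-quo end. Interpolate linearly between these $N$ points. We call their convex hull the *core*.
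- On each side of the core, $m$ falls linearly to $-D$ over a distance $\delta^4$. The core and these two ramps form the item's *window*.
- Everywhere else, $m=-D$.

The location of a test within the core selects an option. Two items that share a segment have correlation about $\delta$, which produces the link.

**Lemma 6.** *In this instance, with cost $c$ and any horizon $T\in[N,\infty]$,*
$$V=U_N(z)+\delta\Gamma+O(\delta^{5/4}).$$
*The implied constant, and the required lower bound on $1/\delta$, are polynomial in $N$, $\bar r$, and $1/c$.*

The reduction also limits policies prepared with unlimited offline computation. Recall that MA is the class of problems with short proofs that can be checked in randomized polynomial time.

**Corollary 2.** *Suppose that every instance of the horizon version with a piecewise-linear mean and an arbitrary history has an $\varepsilon$-optimal policy implemented by a Boolean circuit of size polynomial in $n$, $T$, and $1/\varepsilon$, acting on rounded observations. Then $\mathrm{PSPACE}=\mathrm{MA}$, and the polynomial hierarchy collapses.*

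## 7 Short Histories

**Lemma 7.** *For every piecewise-linear mean and every history of $k$ products, some policy finds a product within $\varepsilon$ of $\max f$ in expectation using at most*
$$T_0=O\big(\min\{k\log^4(k/\varepsilon),\ \varepsilon^{-2}\log(1/\varepsilon)\}\big)$$
*tests. The implied constant is absolute.*

**Theorem 3.** *Consider any piecewise-linear mean, any history of $k$ products, any $c\ge0$, and any $T\le\infty$. The value $V$ can be computed within $\varepsilon$, and an $\varepsilon$-optimal policy can be executed, in space polynomial in $n/\varepsilon$ and in time $(n/\varepsilon)^{O(T_1)}$, where*
$$T_1=\min\{k\log^5(k/\varepsilon),\ \varepsilon^{-2}\log^2(1/\varepsilon)\}.$$

For fixed $\varepsilon$ the running time is polynomial. For $k$ polylogarithmic in $n/\varepsilon$ it is quasi-polynomial. Hence, at polynomial accuracy, the problem with one status-quo product is not NP-hard unless all of NP can be solved in quasi-polynomial time.

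## 8 Conclusion

Conditional independence across segments makes the myopic problem separable, but it does not do the same for the forward-looking problem. With a cost per test, a zero mean already rules out index rules and gives NP-hardness. With a piecewise-linear mean, both versions are PSPACE-complete. A short history permits near-optimal planning in quasi-polynomial time.

Two natural cases remain open. One is the horizon version with a zero mean and a long history. The other is whether a single status-quo product permits a fully polynomial scheme.

## A Proofs of the Structural Results

**Proof of Lemma 1.** The first two statements follow from the definition. They imply
$$U_{A\setminus j}(y\vee x)=U_{A\setminus j}\big(y\vee(x\wedge R)\big)+\big(x-(y\vee R)\big)^+.\tag{A.1}$$
Set $x=X_j$ and take expectations. □

**Proof of Lemma 2.** Before test $t$, let $u$ interpolate the known values of $w$ linearly and be constant to the right of the last known point. Then
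$$w(x_t)=u(x_t)+\sigma_t\xi_t .$$
Here $\sigma_t^2=lr/(l+r)$, where $l$ and $r$ are the distances to the nearest known points. If no known point lies to the right, then $\sigma_t^2=l$. The *innovations* $\xi_t$ are independent standard normal variables. When $\sigma_t=0$, and after stopping, we draw $\xi_t$ independently.

Each new observation adds to $u$ a function of Dirichlet energy $\xi_t^2$ that is orthogonal to $u$ in the Dirichlet inner product. Hence $\int(u')^2\le|\xi|^2$, where $|\xi|$ is the Euclidean norm. It follows that
$$|u(x)-u(x')|\le|\xi|\,|x-x'|^{1/2}.\tag{A.2}$$

The new policy runs the old one on an imaginary history built from its own innovations. Let $\tilde u$ be its interpolant, and let $e_t$ be the largest discrepancy after $t$ tests. A repeated test creates no new discrepancy.

Otherwise write $x_t=(1-\theta)a+\theta b$, where $a$ and $b$ are its known neighbors, and put $x'=(1-\theta)\chi(a)+\theta\chi(b)$. Because $\chi$ is monotone, $\tilde u$ is linear on $[\chi(a),\chi(b)]$. Hence $|u(x_t)-\tilde u(x')|\le e_{t-1}$. Also $|x'-\chi(x_t)|\le2h$.

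The function $lr/(l+r)$ is 1-Lipschitz in each argument, so the two standard deviations differ by at most $2\sqrt h$. By (A.2), $e_t\le e_{t-1}+4|\xi|\sqrt h$. The same bound holds, more simply, when $x_t$ has no right neighbor. Finally, $\mathbb E|\xi|\le\sqrt T$. □

**Proof of Lemma 3.** Extend $B$ to $[0,\infty)$ and put $d=(J+1)\eta^2$. Let $\tau_1$ be the first point of $X$ at which $F>y-\eta$. Let $\tau_{i+1}$ be the first such point in $[\tau_i+d,\infty)$. Define $E_i=\{\max_X F\le y,\ \tau_i<\infty\}$. The event in the lemma is contained in $E_{5J+1}$.

When $\tau_i<\infty$, add to $B$ the drift $-\eta/d$ on $[\tau_i,\tau_i+d]$. This sends every path of $E_i$ into $E_i\setminus E_{i+1}$. By Girsanov's theorem, the law of the shifted path has a density whose $L^{J+1}$ norm is at most $\exp(J\eta^2/(2d))$. Hölder's inequality gives
$$\mathbb P(E_i)\le e^{J/(2J+2)}\,\mathbb P(E_i\setminus E_{i+1})^{J/(J+1)}.$$
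If $\mathbb P(E_i)\ge e^{-J}$, this yields $\mathbb P(E_i\setminus E_{i+1})\ge e^{-3/2}\mathbb P(E_i)$, and so $\mathbb P(E_{i+1})\le0.8\,\mathbb P(E_i)$. The claim follows because $0.8^{5J}\le e^{-J}$. □

## B Proofs for Section 5

**Proof of Theorem 1.** We work on a long interval with $c=1$. Shifting and rescaling at the end will restore the normalization of Section 3.

*Step 1: A family of segments.* Given $\zeta$ and $\theta\in(0,1)$, put
$$\sigma=\frac1{H(\zeta)},\qquad q=\bar\Phi(\zeta),\qquad\lambda(s)=\sqrt{\frac{s(1-s)}{\theta(1-\theta)}}.$$
Take a segment of length $\sigma^2/(\theta(1-\theta))$. At relative position $s$, its performance $F(s)$ has standard deviation $\sigma\lambda(s)$. Choose the boundary performances so that
$$\mathbb EF(s)=-\sigma\Big[\zeta+\frac{\phi(\zeta)}{q}\lambda'(\theta)(s-\theta)\Big].$$
Then $g(s)=\mathbb E[F(s)^+]$ satisfies $g(\theta)=1$ and $g'(\theta)=0$.

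At $(\zeta,\theta)=(0,\frac12)$, the length is $8\pi$ and $g(s)=2\sqrt{s(1-s)}$. The function $g$ depends continuously on $(\zeta,\theta)$, both uniformly on $[0,1]$ and in $C^2[\frac14,\frac34]$. Hence on a neighborhood of $(0,\frac12)$ the length is at most $1.01\cdot8\pi$, we have $|\theta-\frac12|\le\frac1{20}$, and
$$g(s)\le1-(s-\theta)^2\quad\text{for all }s.\tag{B.1}$$

Define $\kappa=-g''(\theta)\ge2$ and
$$d=\partial_s\mathbb P(F(s)>0)\big|_{s=\theta}=-\frac{\phi(\zeta)H(\zeta)\lambda'(\theta)}{q},\qquad\omega=\frac{d^2}{2\kappa}.$$
The function $\omega(\zeta,\theta)$ is smooth and vanishes exactly when $\theta=\frac12$.

Fix a rational rectangle $[\zeta_0,2\zeta_0]\times[\frac12,\theta_0]$ in this neighborhood, with $\zeta_0>0$. Take $\theta_0>\frac12$ close enough to $\frac12$ that all boundary performances are at most $-\zeta_0$. Fix a rational $a>0$ below $\min_\zeta\omega(\zeta,\theta_0)$. By the intermediate value theorem, each $\zeta\in[\zeta_0,2\zeta_0]$ has a $\theta\in[\frac12,\theta_0]$ with
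$$\omega=a\,q(1-q).\tag{B.2}$$

*Step 2: The instance.* The following problem is NP-complete (Garey and Johnson, 1979, problem SP12). Given positive integers $e_1,\dots,e_{2r}$ with sum $E$, decide whether some $r$ of them sum to $E/2$.

Fix rationals $0<\Delta<b_0$ such that $[b_0,b_0+\Delta]$ lies in the range of $-\log\Phi$ on $[\zeta_0,2\zeta_0]$. Put $b_j=b_0+\Delta e_j/E$ and $b^*=rb_0+\Delta/2$. For $I\subset\{1,\dots,2r\}$, write $b(I)=\sum_{j\in I}b_j$. Then $b(I)=b^*$ if $I$ is a solution, and $|b(I)-b^*|\ge\Delta/(2E)$ otherwise.

Create *main segments* $j=0,\dots,2r$ with $1-q_j=e^{-b_j}$. For $j\ge1$, choose the location parameter by (B.2). For segment 0, choose location parameter $\frac12$, so that $\omega_0=0$. Let $X_j$ be the performance at this location in segment $j$. All the $X_j$ have reservation value $R=0$.

Write $\Pi_A=\prod_{j\in A}(1-q_j)$, and let $\Pi$ be the product over all main segments. Put
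$$\beta=\frac{a\Pi^2e^{b^*}}{1-q_0},\qquad\alpha=\beta e^{b^*}.$$
For a small $\gamma>0$, lower both boundary performances of segment 0 by $\alpha\gamma^2$. We keep $X_0$ as defined before this change.

Give the origin performance $-\gamma$, which is then the incumbent. Join the origin and the main segments by connecting segments of length at most 1. Append further such segments, with boundary performances at most $-\zeta_0$, until the total length is the square of an integer.

In the rest of the proof, $O(\cdot)$ may hide factors exponential in a polynomial of the input length. These factors do not depend on $\gamma$.

*Step 3: One test per segment suffices.* Call a test *central* if it is the first test in a main segment and has $s\in[\frac14,\frac34]$. Let $g_t$ be the conditional expected improvement from test $t$. No posterior mean exceeds the incumbent, so $g_t\le\sigma_t/\sqrt{2\pi}$, as in YGL's Lemma 3. This has three consequences.

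- Every test has $g_t\le1.005$. Every test in a segment of length at most $0.76\cdot8\pi$ has $g_t\le0.88$.
- At most one test in each main segment has $g_t>1$. Such a test lies more than $2\pi$ from both ends, so it leaves only pieces shorter than $0.76\cdot8\pi$.
- The first noncentral test in a main segment has $g_t\le0.97$. Either it follows a central test, or (B.1) bounds its gain by $1-\frac1{25}+\gamma$.

Hence the sum of $g_t-1$ over noncentral tests is nonpositive on every path. It is at most $-0.025$ if there is any such test.

Now modify a policy by simulating its noncentral tests from the posterior instead of performing them. Central tests occur only in untouched segments, so the simulated history has the original law. The firm loses at most the improvements attributed to noncentral tests, and it saves their cost. Thus central tests suffice, and a noncentral test is strictly suboptimal.

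*Step 4: Expansion of the value.* Let $A$ be the set of untouched main segments and $y$ the incumbent. By Step 3,
$$V(A,y)=\max\Big\{y,\ \max_{j\in A,\ s\in[1/4,3/4]}\mathbb E\,V(A\setminus j,\ y\vee F_j(s))-1\Big\}.$$
Put $W(A,y)=V(A,y)-U_A(y)$. By (B.1), $W(A,y)=0$ for $y\ge0$.

Let $y\in[-\gamma,0]$, and let $u$ be the difference between $s$ and the location parameter of segment $j$. For $j\ge1$, Lemma 1 gives
$$\begin{aligned}\mathbb E\,U_{A\setminus j}(y\vee F_j(s))-1-U_A(y)&=\int_y^\infty U'_{A\setminus j}(v)\big[\mathbb P(F_j(s)>v)-\mathbb P(X_j>v)\big]dv\\&=g_j(s)-1+|y|\,\Pi_{A\setminus j}\,d_ju+O(\gamma u^2+\gamma^2|u|).\end{aligned}$$
For $j=0$, the lowering adds $-\alpha\gamma^2\big(q_0+O(\gamma+|u|)\big)$ to the last line.

By (B.1), this expression is at most $-u^2/2+O(\gamma^2)$. At $u=0$ it is $O(\gamma^2)$. Induction on $|A|$ therefore gives $W(A,y)=O(\gamma^2)$, and it shows that the best location in each segment has $u=O(\gamma)$.

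Take $y=-\gamma$ and $A\ne\emptyset$. Stopping is suboptimal, because $U_A(y)-y\ge q_j\gamma$ for any $j\in A$. A test with $u=O(\gamma)$ leaves the incumbent unchanged with probability $1-q_j+O(\gamma)$. It moves the incumbent into $(-\gamma,0)$ with probability $O(\gamma)$. Maximizing $-\kappa_ju^2/2+\gamma\Pi_{A\setminus j}d_ju$ over $u$ gives
$$W(A,-\gamma)=\max_{j\in A}\Big\{\gamma^2\big(\omega_j\Pi_{A\setminus j}^2-q_0\alpha\mathbf 1_{j=0}\big)+(1-q_j)W(A\setminus j,-\gamma)\Big\}+O(\gamma^3).\tag{B.3}$$

*Step 5: Telescoping.* Unroll (B.3) along an ordering of the main segments. Let $P_j$ be the product of $1-q_i$ over the segments that precede $j$. By (B.2), segment $j\ge1$ contributes $\gamma^2$ times
$$P_j\,\omega_j\Big(\frac{\Pi}{P_j(1-q_j)}\Big)^2=a\Pi^2\Big(\frac1{P_j(1-q_j)}-\frac1{P_j}\Big).$$
The right side, summed over all $j$ including 0, equals $a\Pi(1-\Pi)$. If $I$ is the set of segments that precede segment 0, then $P_0=e^{-b(I)}$. Therefore
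$$V=U_{\{0,\dots,2r\}}(-\gamma)+\gamma^2\Big[a\Pi(1-\Pi)-2q_0\beta\min_I\cosh\big(b(I)-b^*\big)\Big]+O(\gamma^3).\tag{B.4}$$

The minimum equals 1 on yes-instances and is at least $1+\Delta^2/(8E^2)$ on no-instances. A value of $\gamma$ with polynomially many bits makes the remainder negligible against this gap. The first term equals $-\int_{-\gamma}^0\prod_j\mathbb P(X_j\le v)\,dv$, which a Taylor expansion computes to within $O(\gamma^3)$.

Bisection solves the equations for $q_j$ and (B.2) to within $\gamma$ in polynomial time, and this preserves (B.4). Now round all lengths and boundary performances to within $\gamma^4$. Step 3 is unaffected. The recursion in Step 4 is Lipschitz in these data, so $V$ changes by $O(\gamma^4)$. Finally, add $\gamma$ to all performances and rescale to $[0,1]$ by Brownian scaling. □

**Proof of Corollary 1.** Take $r=1$ and $e_1=e_2$, so that segments 1 and 2 are identical. By Step 3, (B.3), and (B.4), every optimal first test lies in segment 1 or 2. Their common index must therefore exceed that of segment 0.

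If this test fails to improve the incumbent, every optimal second test lies in segment 0. Its index must then exceed that of the untouched identical segment. Neither index has changed, which is a contradiction. □

## C Proofs for Section 6

**Proof of Lemma 4.**

*Step 1: A formula.* Consider a CNF formula whose variables are set in a fixed order. *Choice* variables are set by the player, and *chance* variables by fair coins. Let $\mathrm{val}$ be the largest expected number of satisfied clauses.

Every PSPACE language has a polynomial-time public-coin interactive proof with completeness 1 and soundness error at most $1/2$ (Shamir, 1992). Encode the verifier's final check by the Cook–Levin construction, with the auxiliary variables chosen last. On yes-inputs the player can always satisfy all clauses. On no-inputs some clause fails with probability at least $1/2$.

Follow each chance variable $x$ by a new choice variable $x'$, and replace $x$ by $x'$ in the formula. Add the clause $(x')$ once and the clause $(x\text{ or not }x')$ twice. Setting $x'=x$ satisfies $5/2$ of these three clauses on average. Setting $x'\ne x$ always satisfies exactly one fewer.

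We obtain a formula with $v$ variables and $d$ clauses in which no chance variable is negated. For a known number $s^*$, it has $\mathrm{val}\ge s^*$ on yes-inputs and $\mathrm{val}\le s^*-\frac12$ on no-inputs.

*Step 2: The game.* Create two literal items for each choice variable, and one positive literal item for each chance variable. For each chance variable and each clause, create a linked pair consisting of a *signal* and a *default*. These make $N_0$ items. Add $N-N_0$ filler items.

The slots, and the items that are *legal* in them, come in the following order.

1. The variables appear in their given order. A choice variable has one slot, in which its two literals are legal. A chance variable has two slots. Its signal is legal in the first, and its default and its literal are legal in the second.
2. Each clause has two slots. Its signal is legal in the first, and its default and its literals are legal in the second.
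3. In the next $N-N_0$ slots, the fillers are legal.
4. In the remaining slots, all items other than fillers are legal.

Let $b$ be the least positive integer with $\bar\Phi(b)\le1/(32vd^2)$, and put $\eta=H(b)$. Then $\eta\le\bar\Phi(b)$, and $1/\eta=e^{O(b^2)}$ is polynomially bounded.

A legal placement has reward $K$, and an illegal one has reward 0. A clause's default earns an extra $b$ in that clause's second slot. With $Y=bd+\sum_t|\xi_t|$, choose polynomially bounded integers $N\ge32N_0^2/\eta$ and $K\ge32\,\mathbb EY^2/\eta$.

*Step 3: Reduction to legal play.* Every legal partial schedule can be completed legally. Replace a policy by a legal completion at its first illegal move. On every path this loses at most $(2Y-K)^+\le Y^2/K$, so the expected loss is at most $\eta/32$.

Under legal play, each default follows its signal. It is placed either in its own slot, with weight $(N-t)/N\ge1-N_0/N$, or in the last group, with weight at most $N_0/N$. Rounding these weights to 1 and 0 changes the expected total by at most $\eta/32$.

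Let $Z_x$ and $Z_C$ be the normal variables observed in the signal slots of chance variable $x$ and clause $C$. The rounded total is
$$NK+\sum_xZ_x\mathbf 1\{\text{default of }x\text{ in its slot}\}+\sum_C(b+Z_C)\mathbf 1\{\text{default of }C\text{ in its slot}\}.$$
Put $G_0=NK+v_0\phi(0)+bd$, where $v_0$ is the number of chance variables.

*Step 4: Bounds.* Declare a literal true if its item is unused when the clause slots begin. Say that the player *deviates* at a chance variable $x$ if its truth value differs from $\mathbf 1\{Z_x>0\}$. A deviation costs $|Z_x|$ relative to $Z_x^+$.

A clause can replace its default only if it has a true literal. Its expected gain from doing so is at most $\mathbb E(-b-Z_C)^+=\eta$. Keeping the player's choice variables and resetting each chance variable to $\mathbf 1\{Z_x>0\}$ gives a randomized strategy for the formula. Hence the expected rounded total is at most
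$$G_0+\eta\,\mathrm{val}+\eta d\ \mathbb P\big(\min_x|Z_x|\le\eta d\big)\le G_0+\eta\,\mathrm{val}+\eta/32 .$$

Conversely, play an optimal strategy for the formula without deviating. Use an available literal in clause $C$ exactly when $b+Z_C<0$. The probability that an earlier clause has used a literal is at most $d\bar\Phi(b)$. This policy earns at least $G_0+\eta(\mathrm{val}-d^2\bar\Phi(b))$ in the rounded total.

Altogether $|G-G_0-\eta\,\mathrm{val}|\le\eta/8$. Take $G^*=G_0+\eta(s^*-\frac14)$. □

**Proof of Lemma 5.** The choice of $c$ gives
$$R\ge2,\qquad c\le q\le\sqrt c,\qquad c^4\le p-q\le c^3,\qquad Np\le\tfrac12 .$$

(a) Evaluate $A_t$ and $C_t$ at $z$. We have
$$A_{t+1}-A_t=\int_z^R\Phi^{N-t-1}\,\bar\Phi\,\phi\ \ge\ c^5/2,\qquad C_{t+1}-C_t\le R(A_{t+1}-A_t).$$
Also $A_t(\rho_t-R)\ge H(R)-(R-z)(p-q)\ge c/2$. Since $A_t,A_{t+1}\le1$,
$$\rho_t-\rho_{t+1}\ge\frac{(\rho_t-R)(A_{t+1}-A_t)}{A_{t+1}}\ge\frac{c^6}4 .$$

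(b) Define $\Psi_t(y)=L\max_s\{2C_t(y)\rho_s-A_t(y)\rho_s^2\}$, which does not depend on the item. Under the best option,
$$\ell_t=\Psi_t(y_t)+A_t(y_t)(S_t+e_t),\qquad0\le e_t\le Np\bar r .$$
When $y_t=z$, option $s$ yields $A_t(z)\big[L\rho_t^2-L(\rho_t-\rho_s)^2+Np\,r_{j_ts}+S_t\big]$. By (a), the best option is $s=t$, so $e_t=Np\,r_{j_tt}$.

We have $A_t(y_t)\le p$ and $\mathbb P(z<y_t\le R)\le Nc^3$. By the Cauchy–Schwarz inequality, the terms $A_t(S_t+e_t)$ with $z<y_t\le R$ contribute $O(pc^{3/2})$. Replacing $A_t(z)$ by $q$ costs $O(c^3)$. Both errors are $pq\cdot O(c^{1/2})$.

Let $\tilde{\mathbb E}$ denote expectation conditional on $\max_t\xi_t\le z$. Both $j_t$ and $S_t$ are determined before $\xi_t$. Apart from the $\Psi_t$ terms, the remaining contribution is therefore
$$q\sum_t(1-p)^{t-1}\,\tilde{\mathbb E}\big[S_t+Np\,r_{j_tt}\big].$$
Under $\tilde{\mathbb E}$, the $\xi_t$ are independent with mean $-\phi(z)/(1-p)$. Each linked pair has exactly one member that is placed first. With $N_1$ pairs, every policy thus has $\tilde{\mathbb E}\sum_tS_t=-N_1\phi(z)/(1-p)$.

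For the terms in $S_t$, use $(1-p)^{t-1}=(1-p)^{N-1}+p(N-t)+O(p^2)$. For the rewards, use $(1-p)^{t-1}=1+O(p)$. The contribution becomes
$$-N_1q(1-p)^{N-2}\phi(z)+Npq\Big\{\tilde{\mathbb E}\sum_t\Big(r_{j_tt}+\frac{N-t}NS_t\Big)+O(p)\Big\}.$$
The conditioning event has probability at least $1-Np$. Replacing $\tilde{\mathbb E}$ by $\mathbb E$ therefore costs $O(\sqrt p)=O(c^{1/4})$ inside the braces. All these estimates are uniform over policies. The claim follows with
$$\Gamma_0=\sum_t\mathbb E\big[\Psi_t(y_t)\mathbf 1\{y_t\le R\}\big]-N_1q(1-p)^{N-2}\phi(z),$$
which can be computed by one-dimensional quadrature. □

**Proof of Lemma 6.** Here $O(\cdot)$ hides polynomials in $N$, $\bar r$, and $1/c$.

*Step 1: Independent proxies.* Let $x_j$ be the point of item $j$'s half at distance 1 from the status-quo end. Let $\bar x_j$ be the midpoint of its segment. Define $Y_j$ by
$$w(x_j)=2\delta\,w(\bar x_j)+\sqrt{1-2\delta}\;Y_j .$$
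Then $Y_j$ is standard normal and independent of the path outside this half. In particular, the $Y_j$ are independent.

Let $\mathcal E\ge0$ be the least number such that $f\le z+\mathcal E$ outside the windows, and $|w-Y_j|+m^+\le\mathcal E$ on window $j$ for every $j$. Each window lies within $O(\delta)$ of $x_j$, and $2\delta w(\bar x_j)$ has variance $\delta$. Standard maximal inequalities give $\mathbb E\mathcal E^4=O(\delta^2)$.

*Step 2: Irregular tests.* Call a test *regular* if it is the first test in an item's half and is made where $m\ge-c/4$. Put $\gamma=c-H(R+c/4)$, so that $c^2/8\le\gamma\le c/4$.

Suppose a policy is about to make its first irregular test, with incumbent $y$ and $i$ untouched items. Its continuation payoff is its final incumbent minus its further costs. We claim that the conditional expectation of this payoff is at most
$$U_i(y)-\gamma+2\,\mathbb E[\mathcal E\mid\text{history}].\tag{C.1}$$

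Let $I$ be the set of untouched items whose halves are entered from now on. Put $Y'_j=Y_j-c/4$ if the irregular test is the first entry into half $j$, and $Y'_j=Y_j$ otherwise. Define
$$Q=\Big(y\vee\max_{j\in I}Y_j'\Big)-c|I| .$$
The decision to enter half $j$ is independent of $Y_j$. Iterating (4.1) shows that the conditional expectation of $Q$ is at most $U_i(y)$. If the irregular test is a first entry, (A.1) improves this bound to $U_i(y)-\gamma$.

If every further test is a first entry, the continuation payoff is at most $Q+\mathcal E$. Otherwise the firm pays for at least one extra test. Each previously tested item has $Y_j\le y+c/4+\mathcal E$. Hence no observation exceeds $(y\vee\max_IY_j')+c/4+2\mathcal E$, and the continuation payoff is at most $Q-3c/4+2\mathcal E$. This second case always applies when the irregular test is not a first entry. This proves (C.1).

Terminate the policy when it stops or is about to make an irregular test. We have $\mathbb E(2\mathcal E-\gamma/2)^+=O(\delta^2)$. Also $U_i(y)-y\ge q(R-y)^+$ for $i\ge1$. It follows that
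$$V\le\sup\ \mathbb E\big[U_{N-\tau}(f^\star_{\tau+1})-c\tau-\mathcal P\big]+O(\delta^2),\tag{C.2}$$
where the supremum is over policies with only regular tests, and
$$\mathcal P=\mathbf 1\{\tau<N\}\min\big\{\gamma/2,\ q(R-f^\star_{\tau+1})^+\big\}.$$

The bracket in (C.2) is nondecreasing and 2-Lipschitz in the final incumbent. Moving a test from a ramp to the adjacent end of the core raises $m$. By Lemma 2 with $h=\delta^4$, we may restrict (C.2) to tests in the cores at a further error of $O(\delta^2)$.

*Step 3: Linearization.* Consider such a policy, and let $\xi_t$ be its innovations. Continue it fictitiously after time $\tau$ until all $N$ items have been tested. This defines a policy for the linearized problem. Put $\Xi=1+\sum_t|\xi_t|$.

A core point at distance $x=1+\delta+2\delta\beta$ from its end has $m=\delta\alpha$, where $(\alpha,\beta)$ is a convex combination of options. If its segment is untouched, its variance is $x-\delta x^2$. Suppose instead that the linked item was tested at distance $x'$ from the other end, with residual $w'$. Then the residual mean is $xw'/(\delta^{-1}-x')$ and the variance is $x-x^2/(\delta^{-1}-x')$. In both cases $f(x_t)=\mu_t+\sigma_t\xi_t$, with
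$$\mu_t=\delta(\alpha+S_t)+O(\delta^2\Xi),\qquad\sigma_t=1+\delta\beta+O(\delta^2).$$
In particular, $|f_t^\star-y_t|=O(\delta\Xi)$.

The Gaussian expectation of a 1-Lipschitz function has bounded second derivatives in the mean and the standard deviation, as long as the latter is at least $\frac12$. The functions $A_t$ and $C_t$ are 1-Lipschitz. Expanding each step, applying (4.1), and summing gives
$$\mathbb E\big[U_{N-\tau}(f^\star_{\tau+1})-c\tau\big]=U_N(z)+\mathbb E\sum_{t\le\tau}\Big[\delta\ell_t-\big(c-H(f_t^\star)\big)^+\Big]+O(\delta^2).\tag{C.3}$$

*Step 4: The stopping time.* Let $\mathcal G$ be the event that $\Xi\le\delta^{-1/4}$ and $|\xi_t-R|\ge\delta^{1/2}$ for all $t$. Then $\mathbb P(\mathcal G^c)=O(\delta^{1/2})$.

On $\mathcal G$, the incumbent $f^\star_t$ lies on the same side of $R$ as $y_t$, at distance at least $\delta^{1/2}/2$. If $\tau<\nu$, then $\mathcal P\ge q\delta^{1/2}/4$. If $\tau>\nu$, then $c-H(f^\star_{\nu+1})\ge q\delta^{1/2}/4$. Either loss exceeds $\delta\sum_{t\le N}|\ell_t|=O(\delta^{3/4})$. Hence on every path,
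$$\sum_{t\le\tau}\Big[\delta\ell_t-\big(c-H(f_t^\star)\big)^+\Big]-\mathcal P\ \le\ \delta\sum_{t\le\nu}\ell_t+\mathbf 1_{\mathcal G^c}\,\delta\sum_{t\le N}|\ell_t| .$$
By the Cauchy–Schwarz inequality, the last term has expectation $O(\delta^{5/4})$. Together with (C.2) and (C.3), this proves the upper bound.

For the lower bound, run an optimal linearized policy on the innovations and stop at $\tau=\nu\le N$. The quantities $(c-H(f_t^\star))^+$ for $t\le\tau$, and $U_{N-\tau}(f^\star_{\tau+1})-f^\star_{\tau+1}$, vanish on $\mathcal G$. Elsewhere they are $O(\delta\Xi)$. By (C.3), this policy earns $U_N(z)+\delta\Gamma-O(\delta^{5/4})$. □

**Proof of Theorem 2.** Membership in PSPACE is part of Theorem 3. For hardness, start from the game of Lemma 4. Choose a polynomially bounded integer $1/c$ so that the $O(c^{1/4})$ error in Lemma 5 is at most $\eta/32$.

*The horizon version.* Put $\Sigma=\delta^{-4}$, and define $\zeta$ by $\Sigma H(\zeta)=c$. Then $\bar\Phi(\zeta)\le\delta^2$. Append to the instance of Lemma 6 a further $N$ segments, each of length $4\Sigma^2$. On each, let $m=-D$ except for a spike of height $z-\Sigma\zeta$ at the midpoint, with ramps of width $\delta^4$.

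A test at such a midpoint has expected excess $c$ over $z$. The maximum of $f$ over the whole added segment has expected excess $c+O(\delta^2)$. Let $V'$ be the value of the enlarged instance with $N$ free tests. We claim that
$$V'=V+Nc+O(\delta^2).$$

Suppose a policy makes $\tau$ tests in the original segments. These tests form a randomized policy for the original instance. The policy enters at most $N-\tau$ added segments, and each is independent of the decision to enter it. Its payoff is at most the best original performance plus the excesses of the segments entered. This proves the upper bound.

For the lower bound, run the policy from Lemma 6 and spend the remaining $N-\tau$ tests on distinct added midpoints. Nonnegative numbers satisfy $\max_ia_i\ge\sum_ia_i-\sum_{i<j}(a_i\wedge a_j)$. Apply this to the excesses over $z$ of the best original product and of the added midpoints. Each pairwise term has expectation $O(\bar\Phi(\zeta))=O(\delta^2)$. This proves the claim.

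*Normalization.* In either version, append a segment with $m=-D$ so that the total length is $\Lambda^2$ for an integer $\Lambda$. This changes the value by $O(\delta^2)$.

Subtract $z$ from all performances. Replace $m$ by a rational piecewise-linear function within $\delta^2$ of it, still zero at the origin, and keep the status-quo performances equal to $m$. The residual process is unchanged, so the value moves by at most $\delta^2$. Finally, divide positions by $\Lambda^2$, and divide performances and costs by $\Lambda$.

By Lemmas 5 and 6, the resulting value is
$$V_0+\frac{\delta Npq}{\Lambda}\,(G+e),\qquad|e|\le\frac{\eta}{32}+O(\delta^{1/4}),$$
where $V_0$ can be computed to polynomial accuracy in polynomial time. Choose a polynomially bounded integer $1/\delta$ so that $|e|\le\eta/16$. By Lemma 4, yes-inputs and no-inputs then lie on opposite sides of a computable threshold. The margin $\delta Npq\eta/(16\Lambda)$ is inverse-polynomial. □

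**Proof of Corollary 2.** Map an input to the horizon instance above, and let $\varepsilon$ be a quarter of the margin. The prover sends a circuit. The verifier estimates its expected payoff to within $\varepsilon$ by simulation. Polynomially many runs suffice, because the horizon and the variance of the payoff are polynomially bounded.

On yes-inputs, some circuit exceeds the threshold by $3\varepsilon$. On no-inputs, every policy falls short of it by $4\varepsilon$. Hence $\mathrm{PSPACE}\subset\mathrm{MA}$, which lies in the second level of the polynomial hierarchy. □

## D Proofs for Section 7

**Proof of Lemma 7.** First let $F=a+B$ on $[0,1]$, with $a$ continuous. Fix an integer $J\ge1$ and put $\eta_j=4\sqrt{J2^{-j}}$. In each closed dyadic cell, choose a maximizer of $a$ as its *representative*.

Start with the cell $[0,1]$. At each level $j=0,\dots,J$, test the representatives of the current cells. Keep the cells whose observation is within $\eta_j$ of the best observation at that level, and pass their children to the next level.

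The oscillation of $B$ on a level-$j$ cell exceeds $\eta_j$ with probability at most $2e^{-2J}$. At level $j$, apply Lemma 3 to the set of all level-$j$ representatives, with $\eta=3\eta_j$. Do this for every $y\in\max a+\eta_j\mathbb Z$ within $2\eta_0$ of $\max a$. There are $O(2^{j/2})$ such values of $y$. The probability that any of these exceptional events occurs, at any level, is $O(e^{-J/2})$.

Suppose that none occurs, and let $M=\max F$. The representative of a cell containing the maximizer has $F\ge M-\eta_j$, so that cell is always kept. Every kept representative therefore has $F\ge M-2\eta_j$.

Choose one of the values $y$ above with $M\le y<M+\eta_j$. By Lemma 3, the kept representatives lie in at most $5J$ intervals of length $9(J+1)\eta_j^2=O(J^22^{-j})$. Thus $O(J^3)$ cells are kept at each level. The total number of tests is $O(J^4)$, and the final regret is at most $\eta_J$.

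Stop the procedure if it would exceed this number of tests. Because the first test is at a maximizer of $a$, the regret never exceeds $2\max|B|$. The expected regret is therefore at most $\eta_J+O(e^{-J/4})$.

For a general history, cut each segment into two halves. Read from its status-quo end, the residual on each half has density at most $\sqrt2$ with respect to Brownian motion. Run the procedure, rescaled, on each half and on the interval to the right of the last status-quo product. Taking $J=O(\log(k/\varepsilon))$ and summing the regrets gives the first bound.

For the second bound, divide $[0,1]$ into cells of width $h$ and test a maximizer of $\mu$ in each. The regret is at most $\sup_{|x-x'|\le h}|w(x)-w(x')|$. Brownian motion has the law of $w$ plus an independent centered process. By Jensen's inequality, the expected regret is at most the expected Brownian modulus of continuity, which is $O(\sqrt{h\log(1/h)})$. □

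**Proof of Theorem 3.** It suffices to achieve error $O(\varepsilon)$.

*Step 1: Truncating the horizon.* Let $T_0$ be as in Lemma 7, and put $J=\lceil2\log_2(1/\varepsilon)\rceil$. We show that $(2J+1)T_0=O(T_1)$ tests suffice. Assume that $T$ is larger than this. For a given policy, put $s_i=\mathbb P(\tau>2iT_0)$.

Suppose that $s_{i+1}\ge s_i/2$ for some $i<J$. If the policy is about to continue beyond $2iT_0$ tests, switch to a fresh run of the policy of Lemma 7. The original policy makes at least $2T_0s_{i+1}\ge T_0s_i$ further tests in expectation, so the switch does not raise the expected cost. It lowers the expected final performance by at most $\varepsilon$.

Otherwise $s_J\le2^{-J}\le\varepsilon^2$. If the policy is about to continue beyond $2JT_0$ tests, make one last test at a maximizer of $\mu$. The cost does not rise. The expected loss is at most $\mathbb E[2\max|w|\,\mathbf 1\{\tau>2JT_0\}]=O(\varepsilon)$.

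We may therefore assume that $T=O(T_1)$.

*Step 2: Finitely many products.* Let $h=\varepsilon^2/T^3$. Cut $[0,1]$ at the multiples of $h$, the status-quo products, and the breakpoints of $m$. The function $\mu$ is linear on each cell. Let $\chi$ fix the cut points and send the interior of each cell to an endpoint at which $\mu$ is larger. By Lemma 2, restricting tests to cut points loses $O(\varepsilon)$.

*Step 3: Finitely many observations.* Describe a history by its test locations and innovations. For fixed locations, the payoff is 1-Lipschitz in each innovation. By backward induction, the same holds for every value function. Round each innovation to a grid of size polynomial in $T/\varepsilon$, with expected rounding error at most $\varepsilon/T$. This changes the value by $O(\varepsilon)$. An optimal policy for the rounded problem loses $O(\varepsilon)$ in the original one.

The resulting decision tree has depth $O(T_1)$ and branching polynomial in $n/\varepsilon$. Depth-first evaluation with polynomially many bits of precision gives the stated time and space bounds. Repeating the evaluation after each observation executes the policy. □
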